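# On the Power Cost of Binary Inputs in Filtered Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian networks with an ideal low-pass filter and real, frequency-flat gains, in which every transmit antenna is restricted to a binary (bipolar) waveform. On a single link this restriction is known to cost at most a fixed factor in power, at every signal-to-noise ratio (SNR). We show that no such factor exists for networks. For the symmetric three-user interference channel in a weak-interference, high-SNR regime, we determine the binary-input sum capacity to second order. The required power increase grows as an explicit variational constant times the logarithm of the interference-to-noise ratio. This order is the worst possible: on any network, including relays and feedback, a power increase logarithmic in the total SNR recovers the whole average-power capacity region. For multi-antenna multiple-access channels and private-message broadcast channels with per-antenna power constraints, 3.92 dB always suffices.

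## I. Introduction and Problem Definition

A transmitter that emits only two levels needs little more than a switch, and its amplifier can run in saturation. The cost is measured by a power factor $\gamma$: binary signals of power $P$ support the rates that unrestricted signals support at power $\gamma P$. For one band-limited link, Ozarow, Wyner and Ziv (OWZ) [1] proved that $\gamma$ is bounded away from zero uniformly in the SNR. Peleg, Michaeli and Shamai [2] and Mahvari, Kramer and Shamai [3] improved the constant.

Binary transmitters are most attractive when there are many of them, so it is natural to ask whether this guarantee survives in a network. The single-link schemes do not settle the question. They maximize the entropy of the filtered signal and rely on the receiver to decode all of it, whereas an interfering signal may not be decodable. Moreover, the capacity region against which the loss is measured is usually unknown.

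We find that the guarantee fails with three users, and we determine the worst-case order of the loss. We also show that the guarantee holds for the uplink and the downlink, with a constant independent of the numbers of users and antennas.

The system is as follows. Time is measured in Nyquist intervals, so the passband is $|f|\le 1/2$. There are finitely many nodes and $K$ transmit antennas in total. Each of finitely many independent messages is known at some nodes and requested by others. In a *round* of length $n$, antenna $k$ emits $x_k(t)=\pm1$ for $1/2\le t\le n+1/2$. The receive antennas obtain the Nyquist samples

$$\mathbf y(j)=\sqrt\rho\,H\mathbf z(j)+\mathbf n(j),\qquad z_k(j)=\int x_k(t)\operatorname{sinc}(t-j)\,dt,\qquad 1\le j\le n. \tag{1}$$

Here $H$ is a known real matrix, the noise is white with unit variance, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

The ideal filter is not causal, so relaying and feedback are modeled by separate rounds. A node's waveforms may depend on its messages and on what it received in earlier rounds. The number of rounds is arbitrary but fixed as $n\to\infty$.

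Let $\mathcal C_B(\rho)$ be the closure of the set of rates achievable with vanishing average error probability. Let $\mathcal C_G(\rho)$ be the usual capacity region of the discrete-time network (1), with real inputs of energy at most the block length at each antenna. Define

$$\gamma=\sup\{g\le1:\ \mathcal C_G(g\rho)\subseteq\mathcal C_B(\rho)\},\qquad \bar\rho=K\|H\|^2\rho ,$$

where $\|H\|$ is the operator norm. We call $\bar\rho$ the total SNR.

Our main example consists of three transmitter–receiver pairs, without feedback or cooperation:

$$y_i=\sqrt\rho\,(z_i+az_j+az_k)+n_i,\qquad \{i,j,k\}=\{1,2,3\},\quad a>0. \tag{2}$$

Its interference-to-noise ratio is $\rho_I=a^2\rho$. We study the weak-interference regime

$$\rho_I\to\infty,\qquad \rho_I^3/\rho\to0. \tag{3}$$

The binary and average-power sum capacities of (2) are denoted $C_B$ and $C_G$, and $R_\infty=\frac32\log\frac1{2a^2}$.

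Logarithms are natural and rates are in nats per Nyquist interval. We use common randomness freely, since a good realization can be fixed at the end.

## II. Known Performance Bounds

For a single link, OWZ obtained $\gamma\ge0.1753$ by Pulse Amplitude Modulation (PAM). Modulating the transition times gives $0.2586$ [2]. Shaping their joint distribution gives a computed value of $0.4039$, with $4/\pi^2$ suggested as the limit [3]. The classical high-SNR upper bound is $0.9337$ [4]. The convex set of filtered binary signals was studied numerically in [5].

All these works use the following observation of OWZ, as we do. A waveform with $|x|\le1$ can be replaced by a rapidly switching binary one with an arbitrarily small change in the samples (1).

For average-power networks, independent Gaussian codebooks achieve the multiple-access capacity region. Dirty-paper coding with time sharing achieves the private-message broadcast region, also under per-antenna constraints [6]. It tolerates arbitrary interference known to the encoder [7]. For the two-user version of (2), Gaussian inputs with interference treated as noise achieve the sum capacity when $a(1+a^2\rho)\le1/2$ [8].

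We also need the following published results.

**Poisson matching [9].** Fix a $\sigma$-finite measure. From a shared Poisson process one can select a point $U_P$ with law $P$, for every probability measure $P$ having a density. Suppose an encoder selects $U=U_P$, with $P$ determined by data independent of the process. Suppose a decoder selects $U_Q$, with $Q$ determined by an observation that is conditionally independent of the process given those data and $U$. Then

$$\Pr(U_Q\ne U)\le E\min\{1,(dP/dQ)(U)\}. \tag{4}$$

**Gaussian inequalities.** Under a centered Gaussian law, the probability of an intersection of symmetric convex sets is at least the product of their probabilities [10]. The supremum $Q$ of a bounded centered Gaussian process with variances at most $\sigma^2$ satisfies $\Pr(Q>EQ+r)\le e^{-r^2/(2\sigma^2)}$ [11].

**Fisher information [12].** Let $J(\mathbf p)$ be the Fisher information matrix, under translation, of a random vector in $\mathbb R^m$. Stam's inequality is

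$$\tfrac1m\operatorname{tr}J(\mathbf p)\ge2\pi e\,e^{-2h(\mathbf p)/m}. \tag{5}$$

If $\mathbf p=\mathbf z+\mathbf w$ with independent $\mathbf w\sim\mathcal N(0,\tau I)$, the total minimum mean square error in estimating $\mathbf z$ from $\mathbf p$ is $m\tau-\tau^2\operatorname{tr}J(\mathbf p)$.

## III. New Achievable Schemes and a Converse

The results are collected in Propositions 1–3 at the end of this section. Scheme A applies to every network, Scheme B to multiple access and broadcast, and Scheme C to channel (2). A converse then matches Scheme C.

### A. Two discrete-time channels

First, send PAM with amplitudes in $[-1,1]$ and rectangular pulses of unit width. The map from amplitudes to samples is a Toeplitz matrix with symbol $\operatorname{sinc}f\ge2/\pi$. Each receiver inverts this matrix and adds noise to restore whiteness. Thus the binary network simulates

$$\mathbf y=H\mathbf u+\mathbf n,\qquad |u_k|\le\tfrac2\pi\sqrt\rho, \tag{6}$$

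with unit noise variance.

The second channel uses periodic waveforms. For an integer period $\ell$, put $N=\lfloor\ell/2-2\sqrt\ell\rfloor$. Let $\mathbf c(x)\in\mathbb R^{2N}$ list the coefficients of $x$ in the orthonormal functions

$$\sqrt{2/\ell}\cos(2\pi kt/\ell),\qquad \sqrt{2/\ell}\sin(2\pi kt/\ell),\qquad 1\le k\le N.$$

The set $\mathcal K=\{\mathbf c(x):|x|\le1\}$ is compact, symmetric and convex.

Fix a nonnegative Schwartz function $\chi$ with integral one and spectrum in $[-1,1]$, and write $\chi_s(t)=\chi(t/s)/s$.

**Lemma 1.** A round of length $(1+o(1))\ell^2$ simulates $\ell$ blocks of $2N$ uses of the discrete-time network (1), with each antenna's input in each block chosen freely from $\mathcal K$. The total variation error tends to zero as $\ell\to\infty$.

*Proof.* For each block, transmit the periodic waveform for one period, extended by $\lceil\ell^{2/3}\rceil$ on both sides. The window $w=\mathbf 1_{[0,\ell]}*\chi_{\sqrt\ell}$ is nonnegative and satisfies $\sum_mw(t+m\ell)=1$.

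The receiver multiplies the block's samples by $w$ and folds them modulo $\ell$. The folded noise samples are independent with variances at most one. It adds noise to make these variances one and takes the discrete Fourier transform.

For each basis function $e$ above, $we$ is band-limited to $|f|<1/2$. Hence $\sum_jz(j)w(j)e(j)=\int xwe$. If $x$ were periodic on the whole line, this would equal $\int_0^\ell xe$. The errors caused by truncation and by other blocks involve only the tails of $w$ beyond the extensions. They are smaller than every power of $1/\ell$, so their total energy tends to zero. ∎

### B. Scheme A: an arbitrary network

We run many copies of a given code and mix their symbols linearly, an idea used for non-Gaussian noise by Shomorony and Avestimehr [13]. Here a random rotation turns clipping distortion into independent Gaussian noise. Put

$$\lambda^2=2\log(8+\bar\rho),\qquad \rho_0=\rho/(4\lambda^2).$$

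Take a code for $\mathbf y=H\mathbf u+\mathbf n$ with power $\rho_0$ and error probability at most $\epsilon$. Its symbols are bounded. We may assume that the expected power is at most $\rho_0$ at *each* time. To arrange this, repeat a sufficiently reliable code several times and delay the whole transmission by an offset uniform over one code length. The rate loss is arbitrarily small.

**The clipper.** Fix a time index of the code, and let $\Sigma=E\mathbf u\mathbf u^T$ at that index. For a standard Gaussian $g$, put $p=\Pr(|g|\le\lambda)>0.95$. Let $\phi_k$ clip at $\pm\lambda\sqrt{\Sigma_{kk}}$ and then divide by $p$.

For $\mathbf v\sim\mathcal N(0,\Sigma)$, Gaussian integration by parts shows that the errors $\phi_k(v_k)-v_k$ are uncorrelated with $\mathbf v$. Since $pg$ is the best linear approximation of the clipped $g$, their variances are at most

$$\frac{\rho_0}{p^2}E(|g|-\lambda)_+^2\le\frac{4\rho_0e^{-\lambda^2/2}}{p^2\sqrt{2\pi}\,\lambda^3}\le\frac{\rho_0}{4\bar\rho}.$$

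Their covariance $\Gamma$ therefore satisfies $H\Gamma H^T\preceq I/4$. Also $|\phi_k|\le\sqrt\rho/(2p)<\sqrt{3\rho}/\pi$. By rescaling (6), the clipped symbols can be sent with noise variance $3/4$.

**The scheme.** Run $n$ independent copies of the code, using one round for each time index. In a given round, let $V$ be the $n\times K$ matrix of intended symbols, and let $O$ be a fresh, shared, uniformly random orthogonal matrix. Antenna $k$ applies $\phi_k$ to column $k$ of $OV$ and transmits the result.

Each receive antenna multiplies its samples by $O^T$. Using common randomness, the receivers then add Gaussian noise with covariance $I/4-H\Gamma H^T$ across antennas.

**Analysis.** We claim that the copies can be coupled with $n$ independent runs on the ideal Gaussian network so that all but $o(n)$ agree exactly. Here and in the next two paragraphs, estimates hold in probability. Assume the claim up to the current round. Boundedness and the law of large numbers give $V^TV/n\to\Sigma$.

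Write $OV=G(G^TG)^{-1/2}(V^TV)^{1/2}$, where $G$ is a standard Gaussian $n\times K$ matrix independent of the past. Then $OV=G\Sigma^{1/2}+o(\sqrt n)$ in Frobenius norm. The clipper is Lipschitz, so $D=\phi(OV)-OV$ satisfies

$$D^TD/n\to\Gamma,\qquad G^TD/n\to0.$$

In particular, the projection of $D$ on the column space of $OV$ has norm $o(\sqrt n)$.

Given the past and $OV$, the map $O^T$ is a uniformly random isometry from the orthogonal complement of that space onto the orthogonal complement of the columns of $V$. Representing this isometry by Gaussian vectors in the same way gives

$$O^TD=G'\Gamma^{1/2}+o(\sqrt n),$$

where $G'$ is standard Gaussian and independent of the past.

Each copy thus sees noise of covariance

$$H\Gamma H^T+(I/4-H\Gamma H^T)+3I/4=I,$$

plus a perturbation whose mean square over the copies tends to zero. Conditionally on everything else, couple the last noise component, shifted by the perturbation, maximally with an unshifted one. Only $o(n)$ further copies disagree, which proves the claim.

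With probability tending to one, at most $2\epsilon n$ copies are decoded incorrectly. Outer codes meeting the Gilbert–Varshamov bound correct these errors, with a rate loss that vanishes with $\epsilon$. Shared uniform offsets added to the outer code symbols keep the inner messages independent. Hence

$$\gamma\ge\frac1{8\log(8+\bar\rho)}. \tag{7}$$

### C. Scheme B: multiple access and broadcast

This scheme allows a large distortion but makes it depend only on lower frequencies. The modulator uses the Schur recursion and its classical connection with the Markov moment problem [14]. It is related to Logan's click modulation [15].

**Lemma 2.** There are functions $d_k$ with the following property. Whenever $b_1,\dots,b_N\in\mathbb R^2$ satisfy

$$\sum_k|b_k|^2<4\ell/\pi^2, \tag{8}$$

some binary $\ell$-periodic waveform has $k$th coefficient pair $b_k+d_k(b_1,\dots,b_{k-1})$ for every $k\le N$. It has $2N+2$ sign transitions per period.

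*Proof.* Put $\beta_k=(b_{k,1}-ib_{k,2})/\sqrt{2\ell}$ and define

$$r_1=1,\qquad \alpha_k=\frac{\pi\beta_k}{2r_k},\qquad r_{k+1}=r_k(1-|\alpha_k|^2).$$

Then $r_{k+1}^2\ge r_k^2-\frac{\pi^2}2|\beta_k|^2$, and (8) says that $\frac{\pi^2}2\sum|\beta_k|^2<1$. By induction, $r_k>0$ and $|\alpha_k|^2<1/2$. Set

$$f_{N+1}=1,\qquad f_k(\zeta)=\frac{\alpha_k+\zeta f_{k+1}}{1+\bar\alpha_k\zeta f_{k+1}}=\alpha_k+\frac{(1-|\alpha_k|^2)\zeta f_{k+1}}{1+\bar\alpha_k\zeta f_{k+1}} .$$

The function $F=\zeta f_1$ is a Blaschke product of degree $N+1$. By the recursion, its coefficient of $\zeta^k$ is $r_k\alpha_k$ plus a function of $\alpha_1,\dots,\alpha_{k-1}$. Since $F(0)=0$, the same holds for $\arctan F$.

The real part of $\frac4\pi\arctan F$ is bounded in the unit disc and has boundary values

$$x(t)=\operatorname{sign}\operatorname{Re}F(e^{2\pi it/\ell}).$$

This waveform changes sign $2N+2$ times per period. Its $k$th complex Fourier coefficient is $\frac2\pi r_k\alpha_k=\beta_k$ plus a function of the earlier $\beta$'s. ∎

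Fix $\gamma_0<4/\pi^2$, and use Lemma 2 at every antenna in each of the $\ell$ blocks of Lemma 1. For each harmonic $k$, the pairs $b_k$ from the $\ell$ blocks form one codeword of length $2\ell$.

The symbol vectors below are independent Gaussians with variance at most $\gamma_0$ per antenna. Thus (8) fails with probability exponentially small in $\ell$. We count this event as an error and extend $d_k$ by zero outside its domain.

**Multiple access.** Use independent Gaussian codebooks on each harmonic. The receiver decodes all users on harmonic 1, computes and subtracts $d_2$, and continues upward. Each stage is an ordinary Gaussian multiple-access channel. At rates inside its capacity region the error probability is exponentially small, so a union bound over the $N$ stages applies.

**Broadcast.** Encode the harmonics in increasing order. When harmonic $k$ is reached, its distortion $\mathbf d$ is known for all blocks and antennas. It can therefore be treated as dirty paper. We give the details because (8) requires control of the transmitted symbols.

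Let $H_j$ be the channel matrix of user $j$, including the factor $\sqrt\rho$. A dirty-paper rate vector is specified by matrices $B_j$, where $\sum_jB_jB_j^T$ has diagonal at most $\gamma_0$. With independent standard Gaussian vectors $\boldsymbol\xi_j$, its rates are

$$I(\boldsymbol\xi_j;\tilde{\mathbf y}_j),\qquad \tilde{\mathbf y}_j=H_j\sum_{i\ge j}B_i\boldsymbol\xi_i+\mathbf n_j.$$

Write the conditional law of $\boldsymbol\xi_j$ given $\tilde{\mathbf y}_j$ as $\mathcal N(F_j\tilde{\mathbf y}_j,E_j)$.

Encode the users in order, with a fresh Poisson process for each user and harmonic. Put $\mathbf d_j=\mathbf d+\sum_{i<j}B_i\boldsymbol\xi_i$. In (4), a point consists of a message and a sequence of $2\ell$ vectors.

- Under $P$, the message is the actual one and the vectors are independent with laws $\mathcal N(F_jH_j\mathbf d_j,I)$.
- Under $Q$, the message is uniform and the vectors are independent with laws $\mathcal N(F_j\mathbf y_j,E_j)$.

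Define $\boldsymbol\xi_j$ as the selected vector minus $F_jH_j\mathbf d_j$, and feed $\sum_jB_j\boldsymbol\xi_j$ to the modulators. Given all earlier choices, the $\boldsymbol\xi_j$ are exactly independent standard Gaussians. Since $\mathbf y_j=H_j\mathbf d_j+\tilde{\mathbf y}_j$, the ratio in (4) equals

$$\exp\Big(2\ell R_j-\sum_{\text{symbols}}\imath(\boldsymbol\xi_j;\tilde{\mathbf y}_j)\Big),$$

where $\imath$ is the Gaussian information density. The error probability is exponentially small if $R_j<I(\boldsymbol\xi_j;\tilde{\mathbf y}_j)$. Time sharing is implemented by dividing the harmonics among rate vectors.

Since $2N/\ell\to1$, and by [6], both channels satisfy

$$\gamma\ge4/\pi^2. \tag{9}$$

### D. Scheme C: three interfering users

Call an even measurable function $S>0$ on $[-1/2,1/2]$ *admissible* if

$$\int_{-1/2}^{1/2}S(f)|\hat v(f)|^2df\le\|v\|_{L^1}^2 \tag{10}$$

for every real integrable $v$ with spectrum in the passband. Define

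$$\Lambda=\inf_{S\ \mathrm{admissible}}\int_{-1/2}^{1/2}\frac{df}{S(f)}. \tag{11}$$

The best constant in $\|v\|_\infty\le L_0\|v\|_{L^1}$ for such functions is $L_0=0.5409\ldots$ [16]. Hence $S=1/L_0$ is admissible. Conversely, Cauchy–Schwarz gives $v(0)^2\le\|v\|_{L^1}^2\int1/S$ for every admissible $S$. Thus

$$0.29<L_0^2\le\Lambda\le L_0<0.55. \tag{12}$$

The Appendix shows that continuous positive $S$ suffice in (11), and proves the following lemma.

**Lemma 3.** Fix a continuous positive admissible $S$ and $0<\epsilon<1$. Let $\mathbf z\in\mathbb R^{2N}$ have independent centered Gaussian coordinates, with variance $\sigma^2S(k/\ell)$ at harmonic $k$. For all sufficiently small $\sigma$, and then all sufficiently large $\ell$,

$$\Pr(\mathbf z\in\mathcal K)\ge\exp\big(-\ell\,e^{-(1-\epsilon)/(2\sigma^2)}\big).$$

Choose $\sigma^{-2}=2\log\rho_I/(1-\epsilon)$, so that this probability is at least $e^{-\ell/\rho_I}$. Let $\Sigma$ be the covariance in Lemma 3, and put

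$$m=2N,\qquad q=1-\epsilon,\qquad \mathcal E=\{\mathbf z:\mathbf z^T\Sigma^{-1}\mathbf z\le qm\}.$$

Since $\mathcal K$ is star-shaped, the fraction of an ellipsoidal shell that it contains decreases with the radius. Also $\Pr(\mathcal E)\le e^{-m\epsilon^2/4}$. For large $\rho_I$, it follows that

$$\frac{\operatorname{vol}(\mathcal K\cap\mathcal E)}{\operatorname{vol}\mathcal E}\ge\Pr(\mathcal K)-\Pr(\mathcal E)\ge\tfrac12e^{-\ell/\rho_I}. \tag{13}$$

Each user draws the $\ell$ blocks of every codeword independently and uniformly from $\mathcal K\cap\mathcal E$. Divide the output by $\sqrt\rho$, and measure squared distances using $\Sigma^{-1}$. The mean squared distance from the true codeword, per coordinate, is at most

$$\nu=2a^2q+\frac{\operatorname{tr}\Sigma^{-1}}{m\rho}.$$

The decoder looks for a unique codeword within squared distance $\ell m\nu'$ of the output, where $\nu'>\nu$. Chebyshev's inequality across the blocks shows that the true codeword passes with probability tending to one. By (13) and the formula for the volume of a ball, an independent codeword passes with probability at most

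$$(\nu'/q)^{\ell m/2}\exp\big(\ell^2/\rho_I+o(\ell^2)\big).$$

Letting $\ell\to\infty$ and $\nu'\downarrow\nu$, each user achieves at least

$$\frac12\log\frac1{2a^2}-\frac1{4q\sigma^2\rho_I}\int\frac{df}{S(f)}-\frac1{\rho_I}.$$

As $S$ and $\epsilon$ are arbitrary,

$$C_B\ge R_\infty-(1+o(1))\frac{3\Lambda\log\rho_I}{2\rho_I}. \tag{14}$$

### E. The converse

Each receiver in (2) hears a sum of two independent interferers. A sum rate close to $R_\infty$ turns out to require near equality in the Entropy-Power Inequality (EPI). We show that bounded signals can achieve this only when their entropy power is far below their peak power.

For independent $\mathbf p,\mathbf q\in\mathbb R^n$, define the EPI deficit

$$\delta(\mathbf p,\mathbf q)=h\Big(\frac{\mathbf p+\mathbf q}{\sqrt2}\Big)-\frac{h(\mathbf p)+h(\mathbf q)}2\ge0.$$

It is unchanged when the same invertible linear map is applied to both vectors.

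**Lemma 4.** Let $\mathbf p$ and $\mathbf q$ be independent, each the sum of a bounded vector and an independent nondegenerate Gaussian vector. Suppose that, for some $m\le n$,

$$\delta(\mathbf p,\mathbf q)\le m\epsilon,\qquad E(|p_j|-1)_+^2\le\epsilon\quad(j\le m).$$

Then, as $\epsilon\to0$, uniformly in the dimensions and the distributions,

$$\frac1mh(p_1,\dots,p_m)\le\frac12\log\frac{2\pi e}{2\log(1/\epsilon)}+o(1).$$

*Proof.* We start from Rioul's transport proof of the EPI [17], which was used for stability estimates in [18]. Write $\mathbf p=T(\mathbf g)$ and $\mathbf q=\tilde T(\mathbf g')$. Here $\mathbf g,\mathbf g'$ are independent standard Gaussians, and $T,\tilde T$ are the increasing triangular maps given by conditional quantiles. Let $\alpha_j,\beta_j>0$ be the diagonal entries of their Jacobians. Change of variables gives

$$h(p_1,\dots,p_m)=\frac m2\log2\pi e+\sum_{j\le m}E\log\alpha_j. \tag{15}$$

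Given $\mathbf g-\mathbf g'$, the map from $(\mathbf g+\mathbf g')/\sqrt2$ to $(\mathbf p+\mathbf q)/\sqrt2$ is triangular with diagonal $(\alpha_j+\beta_j)/2$. Conditioning reduces entropy, so

$$\delta(\mathbf p,\mathbf q)\ge\sum_{j\le n}E\,\Psi\Big(\log\frac{\alpha_j}{\beta_j}\Big),\qquad \Psi(s)=\log\cosh\frac s2. \tag{16}$$

Choose $j$ uniformly in $\{1,\dots,m\}$ and condition on $\omega=(j,g_1,\dots,g_{j-1},\mathbf g')$. Then $\beta=\beta_j$ is constant, and $p_j=\varphi(g_j)$ for an increasing function $\varphi$ with $\varphi'=\alpha_j$. Put

$$e(\omega)=E\big[\Psi(\log(\varphi'/\beta))+(|\varphi|-1)_+^2\,\big|\,\omega\big].$$

By (16), $Ee(\omega)\le2\epsilon$. Fix $0<\eta<1$ and let $L=\sqrt{2(1-\eta)\log(1/\epsilon)}$. Call $\omega$ *good* if $e(\omega)\le\epsilon^{1-\eta/2}$.

For small $\epsilon$, the Gaussian density on $[-L-1,L+1]$ is at least $\epsilon^{1-3\eta/4}$. For good $\omega$, therefore,

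$$\int_{-L-1}^{L+1}\Big[\Psi\Big(\log\frac{\varphi'(s)}\beta\Big)+(|\varphi(s)|-1)_+^2\Big]ds\le\epsilon^{\eta/4}.$$

The second term and monotonicity give $\varphi(L)-\varphi(-L)\le2+o(1)$. The first gives $\varphi'\ge(1-o(1))\beta$ outside a subset of length $o(1)$. Hence $\beta\le(1+o(1))/L$. Jensen's inequality for the convex function $\Psi$ gives $E[\log(\varphi'/\beta)\mid\omega]=o(1)$. Thus

$$E[\log\alpha_j\mid\omega]\le-\log L+o(1)\qquad\text{for good }\omega.$$

The other $\omega$ have probability at most $2\epsilon^{\eta/2}$. For them, the Gaussian maximum-entropy bound gives

$$E[\log\alpha_j\mid\omega]\le\tfrac12\log E[\varphi^2\mid\omega]\le\tfrac12\log2+\tfrac12e(\omega).$$

Since $\epsilon^{\eta/2}\log L\to0$, averaging yields $E\log\alpha_j\le-\log L+o(1)$. Substitute this in (15) and let $\eta\to0$. ∎

**A bound on the sum rate.** Consider any code for (2), with sample vectors $\mathbf z_i\in\mathbb R^n$. Under either input constraint, $\|\mathbf z_i\|^2\le n$. Divide the outputs by $\sqrt\rho$. Following the genie method of [19], give receiver $i$ the additional observation

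$$\mathbf s_i=\mathbf z_i+\mathbf w_i,\qquad \mathbf w_i\sim\mathcal N(0,\tau I),\qquad \tau=\frac1{2\rho_I},$$

with all noises independent. Write $J_i=J(\mathbf s_i)$.

The interference plus noise at receiver $i$ has the law of $a(\mathbf s_j+\mathbf s_k)$. Therefore

$$I(\mathbf z_i;\mathbf y_i)\le h(\mathbf s_i)-h(\mathbf w_i)+h(\mathbf y_i\mid\mathbf s_i)-h(\mathbf s_j+\mathbf s_k)-n\log a.$$

The mean square error identity of Section II gives

$$h(\mathbf y_i\mid\mathbf s_i)\le\frac n2\log\Big[2\pi e\Big(\tau-\frac{\tau^2}n\operatorname{tr}J_i+2a^2(1+\tau)\Big)\Big].$$

Summing over $i$ and using $\log(1+s)\le s$, we obtain

$$\frac1n\sum_iI(\mathbf z_i;\mathbf y_i)\le R_\infty-\frac1n\sum_{j<k}\delta(\mathbf s_j,\mathbf s_k)-\frac{\sum_i\operatorname{tr}J_i}{4n\rho_I}+3a^2(1+2\rho_I). \tag{17}$$

Under (3), the last term is $o(1/\rho_I)$.

For average-power inputs, (5) gives $\operatorname{tr}J_i\ge n/(1+\tau)$. On the other hand, Gaussian codebooks achieve

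$$\frac32\log\Big(1+\frac\rho{1+2\rho_I}\Big)\ge R_\infty-\frac3{4\rho_I}.$$

Together with Fano's inequality, these bounds show that

$$C_G=R_\infty-\frac{3+o(1)}{4\rho_I}. \tag{18}$$

**Binary inputs.** Suppose that for some constant $c$, along a sequence satisfying (3),

$$C_B>R_\infty-\frac{3c\log\rho_I}{2\rho_I}.$$

We show that $c\ge\Lambda$. Choose codes with $n\to\infty$ for which the error term in Fano's inequality is at most $1/\rho_I$ per sample. By (17), every deficit is $O(n\log\rho_I/\rho_I)$. Moreover, for one user, say user 1,

$$\operatorname{tr}J_1\le(2c+o(1))\,n\log\rho_I.$$

Let $\mathbf e_f=(e^{2\pi ijf})_{j\le n}$. The even measures

$$\frac{\mathbf e_f^*J_1\mathbf e_f}{2n\log\rho_I}\,df \tag{19}$$

on the frequency circle have mass at most $c+o(1)$. Pass to a weak limit $\mu$.

Let $u,v$ be real sequences supported in a common window of length $M$. Assume that the interpolant $v(t)=\sum_jv(j)\operatorname{sinc}(t-j)$ has $L^1$ norm one. Denote the integer translates by $u_r,v_r$. For every window inside the round, the peak constraint gives

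$$|\langle\mathbf z_1,v_r\rangle|=\Big|\int x_1(t)v(t-r)\,dt\Big|\le1.$$

Fix a residue class of $r$ modulo $M$. It gives $m\sim n/M$ disjoint windows. Use the corresponding $\langle\mathbf s_1,v_r\rangle$ as the first $m$ coordinates in a linear change of variables. Their noise variances are at most $\tau$, because $|\hat v|\le1$. Lemma 4 therefore applies with $\epsilon=O(M\log\rho_I/\rho_I)$. By (5), the Fisher matrix of these $m$ coordinates has trace at least $(2-o(1))\,m\log\rho_I$.

Translating $\mathbf s_1$ along $u_r$ translates only coordinate $r$, at speed $\langle u,v\rangle$. Fisher information decreases under processing. Summing over the $M$ residue classes, we get

$$\sum_ru_r^TJ_1u_r\ge(2-o(1))\,n\log\rho_I\,\langle u,v\rangle^2.$$

If a code uses several rounds, concatenate them and omit the negligible fraction of windows that cross a boundary.

The integral of $|\hat u|^2$ against (19) equals $(2n\log\rho_I)^{-1}\sum_ru_r^TJ_1u_r$, where the sum now includes all translates, truncated to the block. The additional terms are nonnegative. Hence

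$$\langle u,v\rangle^2\le\int|\hat u|^2d\mu \tag{20}$$

for every finitely supported $u$.

By the Riesz representation theorem, $\hat v\,df=\kappa\,d\mu$ for some $\kappa$ with $\int|\kappa|^2d\mu\le1$. Let $\mu'$ be the density of the absolutely continuous part of $\mu$. Since $\hat v\ne0$ almost everywhere, $\mu'>0$ almost everywhere, and $\int|\hat v|^2/\mu'\le1$.

Thus $S=1/\mu'$ satisfies (10) for all integrable finite sinc sums. These are dense among the functions in (10), as shown in the Appendix, so $S$ is admissible by Fatou's lemma. Consequently $\Lambda\le\int\mu'\le c$, which proves

$$C_B\le R_\infty-(1-o(1))\frac{3\Lambda\log\rho_I}{2\rho_I}. \tag{21}$$

### F. The resulting power factors

**Proposition 1.** For the three-user channel (2) in regime (3), with $\Lambda$ defined by (11),

$$C_B=R_\infty-(1+o(1))\frac{3\Lambda\log\rho_I}{2\rho_I},\qquad C_G=R_\infty-(1+o(1))\frac3{4\rho_I}.$$

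The power factor for the sum rate, $\gamma_{\rm sum}=\sup\{g:C_G(g\rho)\le C_B(\rho)\}$, satisfies

$$\gamma\le\gamma_{\rm sum}=\frac{1+o(1)}{2\Lambda\log\rho_I}.$$

*Proof.* The expansions are (14), (18) and (21). For each constant $c>0$, replacing $\rho$ by $c\rho/\log\rho_I$ with $a$ unchanged preserves (3). Apply (18) at that power and compare with $C_B$. ∎

**Proposition 2.** Every network of Section I has $\gamma\ge1/(8\log(8+\bar\rho))$. For every sufficiently large $\bar\rho$, some three-user interference channel has $\gamma\le6/\log\bar\rho$.

*Proof.* The first statement is (7). For the second, take $\rho_I=\rho^{1/3}/\log\rho$ in Proposition 1. Then $\bar\rho=(3+o(1))\rho$, and $3/(2\Lambda)<6$ by (12). ∎

**Proposition 3.** Every multiple-access channel and every private-message broadcast channel of the form (1), without feedback, has $\gamma\ge4/\pi^2$. This holds for all numbers of users and antennas, all gain matrices and all SNRs.

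*Proof.* This is (9). ∎

The third user in Proposition 1 is essential. With two users, apply (6) with scaled inputs of density $\cos^2(\pi u/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. By de Bruijn's identity, each user achieves at least $\log(1/a)-\pi^4/(8\rho_I)$. By [8], the Gaussian value in regime (3) is $\log(1/a)-(1+o(1))/(2\rho_I)$. Hence $\gamma_{\rm sum}\ge4/\pi^4-o(1)$.

**Table I. Power factors of binary signaling**

| Network | Power factor |
|---|---|
| Single link [2] | $\gamma\ge0.2586$ (computed) |
| Single link [3] | $\gamma\ge0.4039$ (computed) |
| Multi-antenna multiple access and broadcast | $\gamma\ge4/\pi^2$ |
| Two interfering users, regime (3) | $\gamma_{\rm sum}\ge4/\pi^4-o(1)$ |
| Three interfering users, regime (3) | $\gamma_{\rm sum}\sim1/(2\Lambda\log\rho_I)$ |
| Worst network of total SNR $\bar\rho\to\infty$ | $\gamma=\Theta(1/\log\bar\rho)$ |

## IV. Conclusion and Outlook

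In low-pass networks with flat real gains, binary antennas cost at most 3.92 dB on the uplink and the downlink. There the nonlinear distortion can be removed by the single receiver or the single transmitter. In general networks the worst-case power increase is of order $\log\bar\rho$, and three users already require it.

The three-user result concerns a regime in which extra power buys little rate. The rate lost at equal power is small, but the power needed to recover it is unbounded. The cause is the peak constraint, so more amplitude levels within the same peak, or faster switching, do not help.

Three questions remain open here. We have no closed form for $\Lambda$. The constants in Proposition 2 do not match. We also do not know whether $\gamma$ is bounded away from zero over all two-user interference channels.

## Appendix: Gaussian Measure of the Signal Set

**Proof of Lemma 3.** Identify $\mathbf z$ with its trigonometric polynomial $z(t)$. The support function of $\mathcal K$ is the $L^1$ norm. Thus $\mathbf z\in\mathcal K$ if $\int_0^\ell zv\le\int_0^\ell|v|$ for every real trigonometric polynomial $v$ with harmonics $1,\dots,N$.

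Fix a small $\eta>0$ and a large $M$. Let $\mathcal W$ be the set of real functions $w$ with spectrum in $|f|\le1/2+1/M$ and

$$\int|w(t)|(1+\eta|t|/M)\,dt\le1.$$

Put $Q_r=\sup_{w\in\mathcal W}\int z(t+r)w(t)\,dt$.

By Poisson summation, $\sum_{r\in\mathbb Z}\chi_M(t-r)=1$. Also $\sum_r\chi_M(t-r)|t-r|/M\le C_0$, where $C_0$ depends only on $\chi$. Consequently

$$\int_0^\ell zv=\sum_{r=1}^\ell\int_{\mathbb R}z(t)v(t)\chi_M(t-r)\,dt\le(1+C_0\eta)\max_rQ_r\int_0^\ell|v|.$$

It therefore suffices that all $\ell$ events $\{Q_r\le1/(1+C_0\eta)\}$ occur. They are symmetric and convex.

The variances of $z(t)$ and $z'(t)$ are $O(\sigma^2)$, uniformly in $\ell$. So the expected supremum of $z^2$ on a unit interval is $O(\sigma^2)$. Summing over unit intervals with the squared weights gives

$$EQ_r\le E\sup_t\frac{|z(t)|}{1+\eta|t|/M}\le C_1\sigma,$$

where $C_1$ is independent of $\ell$ and $\sigma$.

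For $w\in\mathcal W$ we have $|\hat w|\le1$ and $|\hat w'|\le2\pi M/\eta$. Hence, uniformly in $w$ as $\ell\to\infty$,

$$\operatorname{Var}\int zw=\frac{\sigma^2}\ell\sum_{1\le|k|\le N}S(k/\ell)|\hat w(k/\ell)|^2=\sigma^2\Big(\int_{-1/2}^{1/2}S|\hat w|^2+o(1)\Big).$$

The function with transform $\hat w((1+2/M)f)$ has spectrum in the passband and $L^1$ norm at most one. By (10) and the uniform continuity of $S$, the last integral is at most $1+\eta$ for large $M$.

Gaussian concentration now gives

$$\Pr\Big(Q_r>\frac1{1+C_0\eta}\Big)\le\exp\Big(-\frac{\big((1+C_0\eta)^{-1}-C_1\sigma\big)^2}{2\sigma^2(1+2\eta)}\Big).$$

Choosing first $\eta$ and then $\sigma$ small makes this at most $\frac12e^{-(1-\epsilon)/(2\sigma^2)}$. The Gaussian correlation inequality, applied to the $\ell$ events, completes the proof. ∎

**Continuous spectra suffice in (11).** Replace an admissible $S$ by $\min(S,1/\epsilon)$. This increases $\int1/S$ by at most $\epsilon$. Choose an even continuous $g\ge\epsilon$ with $\|g-1/S\|_{L^1}\le\epsilon^3$. Then $\|1/g-S\|_{L^1}\le\epsilon$. Since $|\hat v|\le\|v\|_{L^1}$, the function $1/((1+\epsilon)g)$ is admissible.

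**Finite sinc sums are dense.** Let $v$ be as in (10). Dilate it slightly and multiply by a slowly varying band-limited Schwartz function. This approximates $v$ in $L^1$ by a Schwartz function with spectrum strictly inside the passband.

For such a function, Poisson summation gives $\sum_j(-1)^jv(j)=0$. Hence $v(j)=c_j+c_{j-1}$ for a rapidly decreasing sequence $c_j$, and

$$v(t)=\sum_jc_j\big[\operatorname{sinc}(t-j)+\operatorname{sinc}(t-j-1)\big].$$

Each bracket is a translate of one integrable function, so the partial sums converge in $L^1$.

## References

[1] L. H. Ozarow, A. D. Wyner, and J. Ziv, "Achievable rates for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[2] M. Peleg, T. Michaeli, and S. Shamai, "On information rates over a binary-input filtered Gaussian channel," *IEEE Open J. Commun. Soc.*, vol. 2, 2021.

[3] M. Mahvari, G. Kramer, and S. Shamai, "Probabilistic temporal shaping for level-constrained signaling on bandlimited additive white Gaussian noise channels," arXiv:2608.08044, 2026.

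[4] S. Shamai and I. Bar-David, "Upper bounds on capacity for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] M. Peleg and S. Shamai, "Geometrical bounds on the capacity of the binary bipolar input AWGN channel," *Proc. IEEE COMCAS*, 2024.

[6] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[8] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

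[10] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[11] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007.

[12] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991; D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *ibid.*, vol. 51, 2005.

[13] I. Shomorony and A. S. Avestimehr, "Worst-case additive noise in wireless networks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[15] B. F. Logan, "Click modulation," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[16] L. Hörmander and B. Bernhardsson, "An extension of Bohr's inequality," in *Boundary Value Problems for Partial Differential Equations and Applications*. Masson, 1993.

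[17] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[18] T. A. Courtade, M. Fathi, and A. Pananjady, "Quantitative stability of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
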